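\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\begin{document}
\title{A deterministic parallel approximation scheme for minimum routing cost spanning trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a connected undirected graph with $n$ vertices and nonnegative integer edge weights given in binary. The {\sc Minimum Routing Cost Spanning Tree} (MRCT) problem is to find a spanning tree in which the sum of all pairwise distances is smallest. Chang and Lyuu gave a $(4/3+\epsilon)$-approximation in ${\cal RNC}^2$ for weights given in unary. For every constant integer $k\ge2$, we give a deterministic $(1+1/k)$-approximation in ${\cal AC}^1\subseteq{\cal NC}^2$ for weights given in binary. On a PRAM it uses $O(n^{k+1}+n^3\log n)$ arithmetic operations. This also improves the sequential approximation scheme of Wu et al., whose time bound for the same ratio is $O(n^{4k-2})$. The same results hold for the product-requirement version of the problem.

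The analysis shows that every metric graph has a spanning tree with at most $k$ internal vertices whose routing cost is within a factor $1+\frac1{k+1}+\frac1{(k+1)^2}$ of the optimum. The previous bound was $1+\frac2{k+1}$, and our error term is asymptotically tight. Finally, unless ${\rm FPT}={\rm W[1]}$, no approximation scheme runs in time $f(\epsilon)\,n^{O(1)}$ with $f$ computable, even for unit weights.
\end{abstract}

\section{Introduction}
Consider a connected undirected graph $G=(V,E)$ with $n$ vertices and edge weights $w(e)\ge0$. For a spanning tree $T$, write $d_T(u,v)$ for the distance between $u$ and $v$ in $T$, and call $c_w(T)=\sum_{u,v\in V}d_T(u,v)$ the routing cost of $T$. The {\sc Minimum Routing Cost Spanning Tree} (MRCT) problem is to minimize $c_w(T)$. It goes back to Hu \cite{Hu74}, and it arises in network design and in multiple sequence alignment \cite{WLBCRT00}. Johnson et al.\ \cite{JLK78} prove that it is ${\cal NP}$-hard.

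Wong \cite{Won80} obtains a $2$-approximation from shortest path trees. Wu et al.\ \cite{WCT00b} reach the ratio $3/2$ in $O(n^4)$ time and the ratio $4/3+\epsilon$ in polynomial time. A polynomial-time approximation scheme is given by Wu et al.\ \cite{WLBCRT00}. They reduce the problem to metric graphs and consider $k$-stars, which are spanning trees with at most $k$ internal vertices. They show that the best $k$-star is a $(1+\frac2{k+1})$-approximation and find it in $O(n^{2k})$ time. The ratio $1+1/k$ therefore takes $O(n^{4k-2})$ time. We know of no faster scheme; see Breitkopf et al.\ \cite{BFHNR26} for a recent account of the literature.

In the {\sc Product-Requirement Optimal Communication Spanning Tree} (PROCT) problem, the vertices have requirements $r(v)\ge0$ and the distance $d_T(u,v)$ is counted with the factor $r(u)\,r(v)$. Wu et al.\ give a $1.577$-approximation in $O(n^5)$ time \cite{WCT00a} and a polynomial-time approximation scheme \cite{WCT00c}.

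Less is known in parallel. The closest earlier work is that of Chang and Lyuu \cite{CL07}, who implement the $(4/3+\epsilon)$-approximation for the MRCT problem in ${\cal RNC}^2$. They use random bits to make shortest paths unique, and they need the weights in unary. Chen et al.\ \cite{CHL13} experiment with parallel versions of the $2$- and $15/8$-approximations, and Hochuli et al.\ \cite{HHW14} give distributed constant-factor approximations. As far as we know, no ratio below $4/3$ has been obtained in ${\cal RNC}$.

Our main result, Theorem~\ref{main}, is a deterministic parallel approximation scheme for weights given in binary. For every constant integer $k\ge2$, it finds a $(1+1/k)$-approximation in ${\cal AC}^1$. It can be run on a PRAM in $O(\log^2n)$ time with $O(n^{k+1}+n^3\log n)$ arithmetic operations, or sequentially with $O(n^{k+1})$ of them. Thus it improves the ratio of \cite{CL07} and removes both the randomness and the unary encoding. It also divides the exponent of \cite{WLBCRT00} by a factor that tends to four. For example, the sequential bound for the ratio $3/2$ drops from $O(n^4)$ to $O(n^3)$, and that for $4/3$ drops from $O(n^{10})$ to $O(n^4)$. All of our bounds carry over to the PROCT problem with requirements given in binary.

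On metric graphs, the algorithm runs in ${\cal TC}^0$ and returns a $k$-star. We prove that the worst-case ratio between the best $k$-star and the best spanning tree of a metric graph is $1+(1\pm o(1))/k$. For general graphs, we prove that the exponent of $n$ in an approximation scheme cannot be bounded independently of $\epsilon$ unless ${\rm FPT}={\rm W[1]}$.

We take from \cite{WLBCRT00} the strategy of enumerating a constant number of hubs. Two further steps give our results. First, an edge that cuts off a fraction $x$ of the vertices contributes in proportion to $x(1-x)$, and we replace this parabola by one of its tangents. Once the hubs and the tangents are fixed, the vertices choose their hubs independently of each other. One shortest path tree, under discounted weights, then turns their choices into a spanning tree of $G$. This replaces both the assignment problem and the sequential edge exchanges of \cite{WLBCRT00}. Bounding a concave cost by linear ones, and routing along shortest paths once a core is fixed, are familiar devices in buy-at-bulk network design; see, for example, \cite{GP10}. Second, to show that few hubs suffice, we lay the optimal tree out on a circle and pick $k+2$ equally spaced points, as in systematic sampling \cite{Mad49}. The hubs are the $k$ branching nodes of the subtree spanned by these points. With a suitable layout, the expected loss on each edge is bounded by a one-dimensional integral.

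Section~\ref{defs} fixes the notation. Section~\ref{secMRCT} gives the scheme for the MRCT problem, and Section~\ref{secPROCT} extends it to the PROCT problem. Section~\ref{secmetric} treats metric graphs, Section~\ref{sechard} states the hardness result, and Section~\ref{secconc} concludes. The proofs are in the appendix.

\section{Notations and basic facts}\label{defs}
The input graph $G=(V,E)$ is simple, undirected and connected, and $n=|V|$. Its distance function under $w$ is $d_G$. Weights are nonnegative reals in structural statements and nonnegative integers in algorithmic ones. A shortest path tree rooted at $c$ is a spanning tree that preserves all distances to $c$. The two \emph{sides} of an edge of a tree are the components left by its removal.

It is convenient to normalize the routing cost and to allow the vertices unequal importance.

\begin{definition}
A mass function is a map $\mu:V\to[0,1]$ with $\sum_v\mu(v)=1$. The cost of a spanning tree $T$ with respect to $\mu$ is
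$$C(T)=\frac12\sum_{u,v\in V}\mu(u)\,\mu(v)\,d_T(u,v).$$
\end{definition}

For $\mu\equiv1/n$ we have $c_w(T)=2n^2C(T)$. Counting the pairs whose path uses a given edge yields the following standard identity.

\begin{fact}\label{load}
If $x_e$ is the mass of one side of $e\in E(T)$, then $C(T)=\sum_{e\in E(T)}w(e)\,x_e(1-x_e)$.
\end{fact}

All circuit families are logspace-uniform and have polynomial size. Those of ${\cal AC}^1$ have logarithmic depth and unbounded fan-in. Those of ${\cal TC}^0$ have constant depth and may also use majority gates. Recall that ${\cal TC}^0\subseteq{\cal AC}^1\subseteq{\cal NC}^2$. Adding two binary integers and finding the first minimum of a list of binary integers take constant depth without majority gates. Multiplication and iterated addition are in ${\cal TC}^0$ \cite{Vol99}.

Our PRAM is the CREW PRAM. For PRAM and sequential algorithms we charge one unit for an arithmetic operation on integers of $O(b+\log n)$ bits, where $b$ is the largest length of an input number. Hidden constants may depend on $k$.

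The next fact is well known. It makes unique shortest paths unnecessary.

\begin{fact}\label{spt}
For nonnegative integer weights given in binary, the following can be computed in ${\cal AC}^1$: all distances, a shortest path between two given vertices, and a shortest path tree with a given root. In this tree, every path to the root has the fewest edges among the shortest paths with the same endpoints. The computation takes $O(\log^2n)$ time and $O(n^3\log n)$ operations on a PRAM, and $O(n^3)$ operations sequentially.
\end{fact}

\begin{definition}(\cite{WLBCRT00})
A metric graph is a complete graph whose weights satisfy the triangle inequality. A $k$-star is a spanning tree with at most $k$ vertices of degree greater than one.
\end{definition}

\section{A parallelized $(1+1/k)$-approximation for MRCT}\label{secMRCT}
Fix $G$, $w$ and a mass function $\mu$. We first relax the notion of a $k$-star. Hubs may share a location, and a vertex may divide its mass among several hubs.

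\begin{definition}
A $k$-hub system consists of a tree $H$ with $k$ nodes, called hubs, a location map $p:V(H)\to V$, and numbers $z(v,h)\ge0$ with $\sum_{h\in V(H)}z(v,h)=\mu(v)$ for each $v\in V$. The mass of a hub $h$ is $\sum_vz(v,h)$. For an edge $f=hh'$ of $H$, let $\ell(f)=d_G(p(h),p(h'))$, and let $y_f$ be the mass of one side of $f$. The cost of the system is
$$\sum_{v,h}z(v,h)\,d_G(v,p(h))+\sum_{f\in E(H)}\ell(f)\,y_f(1-y_f).$$
\end{definition}

The following structural theorem determines the exponent of our algorithm. Its proof is probabilistic, but the algorithm uses only the existence of the system.

\begin{theorem}\label{hubs}
Let $k\ge2$ and $\delta=1/(k+1)$. For every spanning tree $T$ of $G$, there is a $k$-hub system of cost at most $(1+\delta+\delta^2)\,C(T)$.
\end{theorem}

We cannot enumerate the assignments $z$. We enumerate the following objects instead.

\begin{definition}
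A $k$-plan consists of a rooted tree $H$ with $k$ nodes, a map $p:V(H)\to V$, and a number $a_f\in[0,1/2]$ for each $f\in E(H)$. With $\ell(f)$ as above, let $\pi(h)$ be the sum of $(1-2a_f)\,\ell(f)$ over the edges $f$ between $h$ and the root. The value of the plan is
$$\Phi=\sum_{f\in E(H)}a_f^2\,\ell(f)+\sum_{v\in V}\mu(v)\min_{h\in V(H)}\bigl(d_G(v,p(h))+\pi(h)\bigr).$$
\end{definition}

A constant number of choices for each $a_f$ is enough.

\begin{lemma}\label{plan}
Suppose that there is a $k$-hub system of cost $A$. Then there is a $k$-plan of value at most $A$. Moreover, for every positive integer $q$, there is a $k$-plan of value at most $(1+2/q)A$ in which every $a_f$ is a multiple of $1/q$.
\end{lemma}

The next lemma turns a plan into a spanning tree without any loss. The paths that it uses may intersect arbitrarily.

\begin{lemma}\label{discount}
Consider a $k$-plan of value $\Phi$, and let $c$ be the location of its root. For each edge $f=hh'$ of $H$, choose a shortest $p(h)$-$p(h')$ path $P_f$ in $G$. For $e\in E$, put
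$$a(e)=\max\bigl(\{0\}\cup\{a_f\mid e\in E(P_f)\}\bigr),\qquad w_a(e)=(1-2a(e))\,w(e).$$
If $T$ is a shortest path tree rooted at $c$ with respect to $w_a$, then its cost under the original weights satisfies $C(T)\le\Phi$.
\end{lemma}

We can now describe the algorithm, which we call HUB-TREE. Let $q=2(k+1)^3$.
\begin{itemize}
\item[1.] Compute all distances in $G$.
\item[2.] Evaluate in parallel all $k$-plans on the node set $\{1,\dots,k\}$ in which every $a_f$ is a multiple of $1/q$. Select the first plan of minimum value.
\item[3.] For this plan, compute the paths $P_f$ and the weights $w_a$, and output a shortest path tree as in Lemma~\ref{discount}.
\end{itemize}
Theorem~\ref{hubs} and Lemmas~\ref{plan}--\ref{discount}, with $\mu\equiv1/n$, lead to our main theorem.

\begin{theorem}\label{main}
Let $k\ge2$ be a constant integer. On input a connected graph $G$ with nonnegative integer weights given in binary, the deterministic algorithm HUB-TREE outputs a spanning tree whose routing cost is at most $1+1/k$ times the minimum. It can be implemented
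\begin{itemize}
\item[1.] in ${\cal AC}^1$, and hence in ${\cal NC}^2$;
\item[2.] on a PRAM in $O(\log^2n)$ time with $O(n^{k+1}+n^3\log n)$ operations;
\item[3.] sequentially with $O(n^{k+1})$ operations.
\end{itemize}
\end{theorem}

Chang and Lyuu \cite{CL07} also place their approximation, for unary weights, in ${\cal UL}/\mathrm{poly}$. Since ${\cal NL}\subseteq{\cal UL}/\mathrm{poly}$ \cite{RA00}, the following corollary strengthens that statement for the MRCT problem.

\begin{cor}\label{nl}
For every constant $\epsilon>0$, a $(1+\epsilon)$-approximation for the MRCT problem with weights given in binary can be computed in logarithmic space with an ${\cal NL}$ oracle.
\end{cor}

\section{The PROCT problem}\label{secPROCT}
The PROCT objective is $\sum_{u,v\in V}r(u)\,r(v)\,d_T(u,v)$. If $R=\sum_vr(v)$ is positive, this equals $2R^2C(T)$ for $\mu=r/R$. Theorem~\ref{hubs} and Lemmas~\ref{plan}--\ref{discount} hold for every mass function, and the number of plans does not depend on $\mu$. Hence the requirements need no rounding.

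\begin{theorem}\label{proct}
Let $k\ge2$ be a constant integer. The PROCT problem on connected graphs, with nonnegative integer weights and requirements given in binary, has a deterministic $(1+1/k)$-approximation algorithm with each of the three resource bounds of Theorem~\ref{main}.
\end{theorem}

\section{Metric graphs and $k$-stars}\label{secmetric}
In a metric graph, the tree of Lemma~\ref{discount} can be taken to be a $k$-star. This sharpens the bound $1+\frac2{k+1}$ of \cite{WLBCRT00}. Points on a line show that the new error term has the right leading constant.

\begin{theorem}\label{stars}
Let $\rho_k$ be the smallest number such that every metric graph has a $k$-star whose routing cost is at most $\rho_k$ times the minimum over all spanning trees. Then
$$\rho_k\le1+\frac1{k+1}+\frac1{(k+1)^2}$$
for every $k\ge2$, and $\rho_k\ge1+(1-o(1))/k$ as $k\to\infty$.
\end{theorem}

The shortest path computations are the only parts of HUB-TREE that need more than constant depth with majority gates. On metric graphs they become easy.

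\begin{cor}\label{tc}
For every constant integer $k\ge2$, the MRCT and PROCT problems on metric graphs, with all numbers given in binary, have $(1+1/k)$-approximation algorithms in ${\cal TC}^0$ that output $k$-stars.
\end{cor}

\section{The dependence on $\epsilon$}\label{sechard}
For the ratio $1+\epsilon$, HUB-TREE uses $n^{1/\epsilon+O(1)}$ operations, up to a factor that depends only on $\epsilon$. The next theorem gives evidence that the exponent has to grow, even for sequential algorithms.

\begin{theorem}\label{hard}
Unless ${\rm FPT}={\rm W[1]}$, no algorithm finds a $(1+\epsilon)$-approximation for the MRCT problem, for every given $\epsilon>0$, in time $f(\epsilon)\,n^{O(1)}$ with $f$ computable. This holds even for bipartite graphs with unit weights.
\end{theorem}

The reduction passes through a covering problem. It tests consistency by complementary sets, an idea from the set cover reductions of Lund and Yannakakis \cite{LY94} and Feige \cite{Fei98}. See Manurangsi \cite{Man20} for the use of such reductions in parameterized inapproximability.

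\section{Conclusion}\label{secconc}
For weights and requirements given in binary, the MRCT and PROCT problems can be approximated within any constant ratio greater than one in deterministic poly-logarithmic parallel time. For the MRCT problem, the number of operations is smaller than the bound for the earlier sequential scheme. By Theorem~\ref{stars}, a scheme that relies on the guarantee of the best $k$-star needs $(1-o(1))/\epsilon$ hubs. Such a scheme can have a substantially smaller exponent only if it avoids trying all locations of the hubs. We leave open how far the exponent can be reduced.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Fact~\ref{spt}]
Put $\hat w(e)=n\,w(e)+1>0$. A simple path has fewer than $n$ edges. Hence the $\hat w$-shortest paths are the $w$-shortest paths with the fewest edges, and the $\hat w$-distances $\hat d$ satisfy $d_G=\lfloor\hat d/n\rfloor$. We obtain $\hat d$ from $\lceil\log_2n\rceil$ min-plus squarings of the weight matrix with zero diagonal. Division is avoided by carrying the $w$-weight of a minimizing walk along with each entry. One squaring takes constant circuit depth, or $O(\log n)$ time and $O(n^3)$ operations on a PRAM. Sequentially we use the Floyd--Warshall algorithm.

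Given a root $c$, let the parent of $v\ne c$ be its first neighbor $u$ with $\hat w(vu)+\hat d(u,c)=\hat d(v,c)$. The distance to $c$ decreases strictly along parent edges, so these edges form the required tree. The path from a vertex to $c$ is read off the transitive closure of the parent relation, which is computed in the same way as $\hat d$.
\end{proof}

Two of the proofs below use the function
$$F_x(y)=y(1-y)+|x-y|\qquad(x,y\in[0,1]).$$
Its derivative in $y$ is $-2y$ for $y<x$ and $2-2y$ for $y>x$. Therefore
\begin{equation}\label{mono}
x(1-x)\le F_x(y)\le F_x(\theta)\quad\text{whenever $y$ lies between $x$ and $\theta$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{hubs}]
Let $N=k+2$, so that $\delta=1/(N-1)\le1/3$.

\medskip\noindent\emph{Step 1: a cubic tree.}
To each vertex $v$ of positive mass, attach $N+1$ new leaves by edges of weight zero. Locate them at $v$ and divide the mass of $v$ equally among them. Repeatedly delete leaves of mass zero. Split each node of degree greater than three into nodes of degree three that have the same location and are joined by edges of weight zero. Finally, suppress each node of degree two, adding the weights of its two edges.

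In the resulting tree $T'$, every internal node has degree three and mass zero, and every leaf has mass in $(0,1/N)$. Every node $u$ has a location $p(u)\in V$, and $d_G(p(u),p(u'))\le d_{T'}(u,u')$. None of the operations changes the sum in Fact~\ref{load}, so
\begin{equation}\label{cubic}
C(T)=\sum_{e\in E(T')}w(e)\,x_e(1-x_e).
\end{equation}

\medskip\noindent\emph{Step 2: the layout.}
Removing an internal node leaves three branches. Choose one of minimum mass and call it the \emph{light} branch of the node. Link the two edges that lead from the node into the other two branches. Each edge is linked to at most one edge at each of its ends. The links thus partition $E(T')$ into paths, which we call \emph{spines}, and every internal node is interior to exactly one spine. Direct each spine arbitrarily. Each edge now has one side \emph{behind} it and one side \emph{ahead} of it.

At each internal node, order the three branches cyclically as follows: the branch from which its spine comes, the light branch, and the branch into which its spine goes. A tree can be drawn in the plane with any prescribed cyclic orders at its nodes. Walking around such a drawing gives a cyclic order of the leaves in which every branch is consecutive and the branches at each node occur in the prescribed order. In this order, represent the leaves by consecutive half-open arcs of the circle $\mathbb R/\mathbb Z$, each as long as the mass of its leaf.

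Let $x_e$ be the mass behind $e$. When we pass from one edge of a spine to the next, the arc behind the edge is extended at its right end by the arc of a light branch. Hence each spine has a point $o$ such that
\begin{equation}\label{origin}
\text{the side behind each edge $e$ of the spine occupies the arc $[o,o+x_e)$.}
\end{equation}

\medskip\noindent\emph{Step 3: the hubs.}
Choose a point $\xi$ of the circle uniformly at random, and call the $N$ points $\xi+j/N$ the \emph{samples}. They belong to $N$ different leaves. The smallest subtree containing these leaves has exactly $N-2=k$ nodes of degree three, and these are our hubs. Equivalently, a node is a hub if it has three branches and each of them contains a sample.

Call the smallest subtree containing the hubs the \emph{core}. Every node of degree three in the core is a hub, so the hubs divide the core into $k-1$ paths, which we call \emph{segments}. Let $H$ be the tree on the hubs that has one edge for each segment.

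If a side of an edge contains a hub, it contains two whole branches of that hub and hence two samples. Conversely, if one side contains two samples and the other contains at least one, then the paths between these three samples meet at a hub in the first side. Consequently, an edge is in the core if and only if each of its sides contains at least two samples.

We claim that every segment is part of a spine. Let $u$ be an interior node of a segment. The two branches of $u$ along the segment contain at least two samples each, so their masses exceed $1/N$. The third branch contains no sample because $u$ is not a hub, so its mass is less than $1/N$. It is therefore the light branch, which proves the claim.

Consider any edge $e$, with the arc $[o,o+x)$ behind it. Let $t_e$ be the unique number in $[Nx-1,Nx)$ for which $o+t_e/N$ is a sample, and put $\theta_e=\delta t_e$. The number $t_e$ is uniform in its interval, and $\delta N=1+\delta$. Hence
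\begin{equation}\label{unif}
\theta_e\text{ is uniformly distributed on }[\,x-(1-x)\delta,\ x+x\delta\,).
\end{equation}
There are $\lfloor t_e\rfloor+1$ samples behind $e$. So $e$ is in the core exactly when $1\le t_e<N-2$, that is, when $\delta\le\theta_e<1-\delta$. If $\theta_e<\delta$, all hubs are ahead of $e$. If $\theta_e\ge1-\delta$, all hubs are behind $e$.

The edges of one segment share the point $o$ and have the same samples behind them. For each such edge, $o+t_e/N$ is the last of those samples. Thus $\theta_e$ is constant along a segment.

\medskip\noindent\emph{Step 4: the assignment.}
We assign the points of the circle to hubs, and let $z(v,h)$ be the measure of the points that are assigned to $h$ and belong to leaves located at $v$. If the path from a leaf to the core first meets the core at a hub, the whole arc of the leaf is assigned to that hub.

Every other leaf lies in the light branch of an interior node of a segment. Consider a segment, with common value $\theta$. Let $x^-$ and $x^+$ be the masses behind its first and last edges. By (\ref{origin}), the light branches of its interior nodes occupy $[o+x^-,o+x^+)$. Let $y$ be the point of $[x^-,x^+]$ nearest to $\theta$. Assign $[o+x^-,o+y)$ to the hub at which the segment starts, and $[o+y,o+x^+)$ to the hub at which it ends.

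Points outside these two arcs use no edge of the segment on the way to their hubs. Hence the hubs behind the segment receive total mass $x^-+(y-x^-)=y$.

We bound every distance in the cost of this system by the corresponding distance in $T'$. The result has the form $\sum_ew(e)\,\kappa_e$. Here $\kappa_e$ is the mass that crosses $e$ on the way to its hubs, plus $y(1-y)$ if $e$ lies on a segment with parameter $y$. Write $x=x_e$. If $e$ lies on a segment, the crossing mass is $|x-y|$, so $\kappa_e=F_x(y)$. Since $x\in[x^-,x^+]$, the number $y$ lies between $x$ and $\theta_e$, and (\ref{mono}) gives $\kappa_e\le F_x(\theta_e)$. If $e$ is not in the core, $\kappa_e$ is the mass of the side without hubs. In all cases $\kappa_e\le\psi_x(\theta_e)$, where
$$\psi_x(\theta)=\begin{cases}x&\text{if }\theta<\delta,\\ F_x(\theta)&\text{if }\delta\le\theta<1-\delta,\\ 1-x&\text{if }\theta\ge1-\delta.\end{cases}$$

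\medskip\noindent\emph{Step 5: the expectation.}
We show that, for $\theta$ distributed as in (\ref{unif}),
\begin{equation}\label{expect}
\mathbb E[\psi_x(\theta)]\le(1+\delta+\delta^2)\,x(1-x).
\end{equation}
Up to sets of measure zero, both (\ref{unif}) and $\psi$ are invariant under $(x,\theta)\mapsto(1-x,1-\theta)$. So we may assume $x\le1/2$. Then $\theta<(1+\delta)/2\le1-\delta$, and the third case of $\psi$ does not occur.

Suppose that $x\le\delta/(1+\delta)$. Then always $\theta<\delta$. Also $(1+\delta)(1-x)\ge1$, so $\psi_x(\theta)=x\le(1+\delta)\,x(1-x)$.

Suppose that $x>\delta/(1+\delta)$. Then always $\theta>0$. Since $F_x(\theta)\ge\theta(1-\theta)+x-\theta=x-\theta^2$, we have $\psi_x(\theta)\le F_x(\theta)+\theta^2$ when $\theta<\delta$. The density of $\theta$ is at most $1/\delta$, so
$$\mathbb E[\psi_x(\theta)]\le\mathbb E[F_x(\theta)]+\frac1\delta\int_0^\delta\theta^2\,d\theta=\mathbb E[F_x(\theta)]+\frac{\delta^2}3.$$
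With $s=\theta-x$ we have $F_x(\theta)=x(1-x)+(1-2x)s+|s|-s^2$. Direct integration gives
\begin{align*}
\mathbb E\bigl[(1-2x)s+|s|\bigr]&=\frac1\delta\left(2x\,\frac{(1-x)^2\delta^2}2+2(1-x)\,\frac{x^2\delta^2}2\right)=\delta\,x(1-x),\\
\mathbb E[s^2]&=\frac{\delta^2}3\bigl(x^3+(1-x)^3\bigr)=\frac{\delta^2}3-\delta^2x(1-x).
\end{align*}
The two terms $\delta^2/3$ cancel, and (\ref{expect}) follows.

By (\ref{cubic}) and (\ref{expect}), the expected cost of the system is at most $(1+\delta+\delta^2)\,C(T)$. Some choice of $\xi$ gives a cost no larger than this.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{plan}]
Keep $H$ and $p$. Root $H$ at a centroid, that is, a hub whose removal leaves components of mass at most $1/2$ each. Let $y_f\le1/2$ be the mass of the side of $f$ that does not contain the root. In the definition of $\Phi$, bound the term of $v$ by $\sum_hz(v,h)\,(d_G(v,p(h))+\pi(h))$. For any choice of the $a_f$, this gives
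\begin{align*}
\Phi&\le\sum_{v,h}z(v,h)\,d_G(v,p(h))+\sum_f\ell(f)\bigl(a_f^2+(1-2a_f)\,y_f\bigr)\\
&=A+\sum_f\ell(f)\,(y_f-a_f)^2.
\end{align*}
The choice $a_f=y_f$ proves the first assertion. For the second, take $a_f=\lfloor qy_f\rfloor/q$. Then $0\le y_f-a_f\le\min\{y_f,1/q\}$, so $(y_f-a_f)^2\le y_f/q\le(2/q)\,y_f(1-y_f)$. The last sum is therefore at most $2A/q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{discount}]
The weights $w_a$ are nonnegative. For $e\in E(T)$, let $x_e$ be the mass of the side of $e$ that does not contain $c$. For all real $a$ and $x$ we have $x(1-x)\le a^2+(1-2a)x$, because the difference is $(a-x)^2$. By Fact~\ref{load},
$$C(T)\le\sum_{e\in E(T)}a(e)^2w(e)+\sum_{e\in E(T)}w_a(e)\,x_e.$$
The first sum is at most $\sum_fa_f^2\,w(P_f)=\sum_fa_f^2\,\ell(f)$. The second sum equals $\sum_v\mu(v)\,D(v)$, where $D(v)$ is the $w_a$-distance from $v$ to $c$ in $T$. By the choice of $T$, this is also the $w_a$-distance in $G$.

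Fix $v\in V$ and $h\in V(H)$. Walk from $v$ to $p(h)$ along a $w$-shortest path, and then to $c$ along the paths $P_f$ for the edges $f$ between $h$ and the root. We have $w_a\le w$ everywhere and $w_a\le(1-2a_f)\,w$ on $P_f$. Hence $D(v)\le d_G(v,p(h))+\pi(h)$. Taking the minimum over $h$ yields $C(T)\le\Phi$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{main} and \ref{proct}]
The MRCT problem is the case $r\equiv1$. If $r\equiv0$, every tree is optimal, and we may replace $r$ by $1$. Run HUB-TREE with $\mu=r/R$, where $R=\sum_vr(v)$.

Let $T^*$ be an optimal tree and $\delta=1/(k+1)$, so that $2/q=\delta^3$. By Theorem~\ref{hubs} and Lemma~\ref{plan}, the plan selected in step 2 has value at most
$$(1+\delta^3)(1+\delta+\delta^2)\,C(T^*)=\frac{1-\delta^6}{1-\delta}\,C(T^*)\le\Bigl(1+\frac1k\Bigr)C(T^*).$$
By Lemma~\ref{discount}, the same bound holds for the cost of the output.

Steps 1 and 3 consist of a constant number of applications of Fact~\ref{spt}, to the integer weights $w$ and $q\,w_a$, and a constant number of operations per edge.

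Step 2 considers $k^{k-1}(q/2+1)^{k-1}n^k=k^{O(k)}n^k$ plans. For each of them, $q^2R\,\Phi$ is an integer. It is a sum of $n+k-1$ terms, each obtained from $R$, the requirements and the distances by a constant number of additions, comparisons and multiplications. All these integers have $O(b+\log n)$ bits. Thus step 2, including the selection of the first minimum, is in ${\cal TC}^0$. On a PRAM it takes $O(\log n)$ time and $O(n^{k+1})$ operations. Adding the bounds of Fact~\ref{spt} and using $k\ge2$ proves all three items.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{nl}]
Functions computable in logarithmic space with an ${\cal NL}$ oracle are closed under composition. If the weights are polynomially bounded, HUB-TREE is such a function. Indeed, distances are found by ${\cal NL}$ queries, paths are followed along the parent edges of Fact~\ref{spt}, and a plan and its scaled value take $O(\log n)$ bits each. It remains to reduce to this case.

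Choose $k\ge2$ with $(1+1/k)^2\le1+\epsilon$. Let $n\ge2$, and let $\OPT$ be the minimum routing cost. Use the oracle to find the least edge weight $B$ such that the edges of weight at most $B$ connect $V$. If $B=0$, run HUB-TREE with the weights $\min\{w(e),1\}$. It returns a tree of routing cost zero.

Otherwise $B\le\OPT\le n^3B$. Put $s=B/(kn^3)$ and
$$\tilde w(e)=\min\{\lceil w(e)/s\rceil,\ 5kn^6\}.$$
These weights can be computed in logarithmic space by trying all possible values. A tree that is optimal for $w$ has routing cost at most $\OPT/s+n^3\le(1+1/k)\,\OPT/s$ under $\tilde w$. So the tree $T$ that HUB-TREE returns for $\tilde w$ satisfies
$$c_{\tilde w}(T)\le(1+1/k)^2\,\OPT/s\le4kn^6.$$
In particular, $T$ has no edge with $\tilde w(e)=5kn^6$. Hence $w\le s\tilde w$ on $T$, and $c_w(T)\le(1+\epsilon)\,\OPT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stars}]
\emph{Upper bound.}
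Apply Theorem~\ref{hubs} to an optimal tree $T^*$. The first part of Lemma~\ref{plan} then gives a plan of value at most $(1+\delta+\delta^2)\,C(T^*)$. In Lemma~\ref{discount}, let each $P_f$ have at most one edge, which is possible in a metric graph. Then $w_a=w$ on every edge with an endpoint outside $p(V(H))$. For consecutive vertices $v,u,v'$ of a simple path with $u\notin p(V(H))$, we obtain
$$w_a(vv')\le w(vv')\le w(vu)+w(uv')=w_a(vu)+w_a(uv').$$
So a $w_a$-shortest path with the fewest edges has all its interior vertices in $p(V(H))$. Choose the shortest path tree so that all paths to the root are of this kind. The root is also in $p(V(H))$, so this tree is a $k$-star. Lemma~\ref{discount} bounds its cost.

\medskip\noindent\emph{Lower bound.}
Fix $k>16$, let $n$ be large, and let $\mu\equiv1/n$. Put $x_i=i/n$. Place the vertices $1,\dots,n$ in order on a line, with a gap of length $1/(n\,x_i(1-x_i))$ between $i$ and $i+1$, and use the distances on the line as weights. By Fact~\ref{load}, the path $1,\dots,n$ has cost $(n-1)/n<1$.

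Let $T$ be a $k$-star. Let $h(v)$ be the neighbor of $v$ if $v$ is a leaf, and $v$ otherwise. Let $Y(x)$ be the fraction of vertices $v$ with $h(v)\le nx$. This is a step function with at most $k$ jumps.

Call $x_e(1-x_e)$ the load of an edge $e$ of $T$, and consider the edges that span the $i$th gap. At least $n\,|x_i-Y(x_i)|$ of them join a leaf $v$ to $h(v)$, and each of these has load $(1-1/n)/n$. The spanning edges between internal vertices have total load at least $Y(x_i)(1-Y(x_i))$, since the $u$-$v$ path uses one of them whenever $h(u)\le i<h(v)$. The total load over the gap is therefore at least $(1-1/n)\,F_{x_i}(Y(x_i))$. Put
$$g(x,y)=\frac{F_x(y)}{x(1-x)}-1\ge0,\qquad\tau=k^{-1/4}.$$
Summing over the gaps gives
\begin{equation}\label{line}
C(T)\ge\Bigl(1-\frac1n\Bigr)\frac1n\sum_{i=1}^{n-1}\bigl(1+g(x_i,Y(x_i))\bigr)\ge1+\int_\tau^{1-\tau}g(x,Y(x))\,dx-O(1/n).
\end{equation}
The hidden constant depends only on $k$, because $g$ is bounded and Lipschitz on $[\tau,1-\tau]\times[0,1]$ and $Y$ has at most $k$ jumps.

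Divide $[\tau,1-\tau]$ into at most $k+\lceil\sqrt k\rceil$ intervals of length at most $\tau^2$, inside each of which $Y$ is constant. Let $[\alpha,\beta]$ be one of them, and let $y$ be its point nearest to the value of $Y$ there. By (\ref{mono}), $g(x,Y(x))\ge g(x,y)$ inside the interval. For $y\le x\le\beta$,
$$g(x,y)=\frac{(x-y)(x+y)}{x(1-x)}\ge(2-\tau)\,\frac{x-y}{1-y},$$
since $(x-y)/x\le\tau$. Symmetrically, $g(x,y)\ge(2-\tau)(y-x)/y$ for $\alpha\le x\le y$. By the Cauchy--Schwarz inequality, the integral over $[\alpha,\beta]$ is at least
$$\Bigl(1-\frac\tau2\Bigr)\left(\frac{(\beta-y)^2}{1-y}+\frac{(y-\alpha)^2}y\right)\ge\Bigl(1-\frac\tau2\Bigr)(\beta-\alpha)^2.$$
Sum over the intervals, apply the same inequality to their lengths, and let $n\to\infty$ in (\ref{line}). We obtain
$$\rho_k\ge1+\frac{(1-\tau/2)(1-2\tau)^2}{k+\lceil\sqrt k\rceil}=1+\frac{1-o(1)}k,$$
as required.
\end{proof}

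\begin{proof}[Proof of Corollary~\ref{tc}]
In a metric graph the distances are the edge weights, so step 1 is unnecessary. Step 2 is in ${\cal TC}^0$. In step 3, let each $P_f$ have at most one edge. The preceding proof shows that a $w_a$-shortest path with the fewest edges has its interior vertices in $p(V(H))$. For each $v$, there are only constantly many simple $v$-$c$ paths with this property. Hence the values $\hat d(v,c)$ in the proof of Fact~\ref{spt}, taken for the weights $q\,w_a$, can be computed in ${\cal TC}^0$. So can the parent of each vertex. The resulting tree is a $k$-star, as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hard}]
We reduce from {\sc Multicolored Clique}. Its input is a graph $\Gamma$ properly colored with $t\ge3$ colors, and the question is whether $\Gamma$ has a clique on $t$ vertices. This problem is W[1]-hard with parameter $t$ \cite{FHRV09}.

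\medskip\noindent\emph{A set system.}
Identify the vertices of $\Gamma$ with distinct vectors in $\mathbb F_2^m$, where $2\le2^m\le2|V(\Gamma)|$. A \emph{type} is an unordered pair of colors, so there are $K=\binom t2$ types, and every edge of $\Gamma$ has a type. Two types are adjacent if they share exactly one color. Put $L=2(t-2)\,2^m$.

The universe $U$ contains an element $(g,g',\zeta)$ for every ordered pair $(g,g')$ of adjacent types and every $\zeta\in\mathbb F_2^m$. It also contains $L$ private elements for every type. Thus $|U|=2KL$.

For an edge $e$ of type $g$, we define a set $S_e$ of $2L$ elements. It contains the private elements of $g$. For each type $g'$ adjacent to $g$, let $u$ be the endpoint of $e$ that has the shared color. For each $\zeta$, the set $S_e$ contains $(g,g',\zeta)$ if $\langle u,\zeta\rangle=1$, and $(g',g,\zeta)$ otherwise.

The $K$ sets given by the edges of a $t$-clique partition $U$. We may therefore assume that every element lies in some set, since otherwise the answer is no. In particular, every type has an edge.

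Suppose that there is no $t$-clique, and choose one edge of each type. Then the edges of some adjacent types $g,g'$ have different endpoints $u\ne u'$ of the shared color. For half of the vectors $\zeta$ we have $\langle u,\zeta\rangle\ne\langle u',\zeta\rangle$, and then one of $(g,g',\zeta)$ and $(g',g,\zeta)$ is in none of the chosen sets. So the chosen sets miss at least a fraction $2^{m-1}/|U|\ge4\eta$ of $U$, where $\eta=1/(32Kt)$.

\medskip\noindent\emph{The graph.}
Let $s=|E(\Gamma)|+1$, $M=30Ks/\eta$ and $Q=M|U|$. The graph $G$ has a center $c$, and $Q$ pendant vertices adjacent only to $c$. For each set $S_e$ it has a set vertex adjacent to $c$. For each element of $U$ it has $M$ \emph{clients}, each adjacent to the vertices of all sets containing that element. All weights are one.

This graph is connected and bipartite. It has $n=2Q+s\le3Q$ vertices and is constructed in polynomial time. Each set vertex is adjacent to $Q/K$ clients. Write $W(T)=c_w(T)/2$ for the sum of distances over unordered pairs.

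Suppose that $\Gamma$ has a $t$-clique. Take all edges at $c$, and join each client to its set in the partition given by the clique. Pairs of pendant vertices contribute $Q^2-Q$ to $W$. Pairs of a pendant vertex and a client contribute $3Q^2$. Pairs of clients contribute $4\binom Q2-2K\binom{Q/K}2\le2Q^2-Q^2/K$. At most $sn$ pairs remain, each at distance at most four. So this tree satisfies
$$W(T)\le W_0,\qquad\text{where }W_0=6Q^2-Q^2/K+12sQ.$$

Now suppose that $\Gamma$ has no $t$-clique, and let $T$ be any spanning tree, rooted at $c$. Clients have even depth. Let $B$ be the number of clients of depth at least four, and let $q_e$ be the number of clients of depth two whose parent is the vertex of $S_e$. Pairs of a pendant vertex and a client contribute at least $3Q^2+2BQ$. At most $BQ+\frac12\sum_eq_e^2$ pairs of clients are at distance two, and all other pairs of clients are at distance at least four. Hence
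\begin{align}
W(T)&\ge(Q^2-Q)+(3Q^2+2BQ)+4\binom Q2-2BQ-\sum_eq_e^2\nonumber\\
&=6Q^2-3Q-\sum_eq_e^2.\label{no}
\end{align}

We always have $q_e\le Q/K$. Call $e$ \emph{large} if $q_e>3Q/(4K)$. Two sets of the same type share their private elements, so together they are adjacent to at most $3Q/(2K)$ clients. Each type thus has at most one large edge. Extend the large edges to a choice of one edge of each type. The covering bound above shows that $\sigma=\sum_{e\text{ large}}q_e$ is at most $(1-4\eta)Q$. It follows that
$$\sum_eq_e^2\le\frac QK\Bigl(\sigma+\frac34(Q-\sigma)\Bigr)\le(1-\eta)\frac{Q^2}K.$$
Since $Q\ge M$, we have $15sQ\le\eta Q^2/(2K)$, and in particular $W_0\le6Q^2$. Now (\ref{no}) gives
$$W(T)\ge W_0+\frac{\eta Q^2}K-15sQ\ge W_0+\frac{\eta Q^2}{2K}\ge\Bigl(1+\frac\eta{12K}\Bigr)W_0.$$
A $(1+\epsilon)$-approximation with $\epsilon=\eta/(13K)$ therefore decides whether $\Gamma$ has a $t$-clique. This $\epsilon$ depends only on $t$, so a running time of $f(\epsilon)\,n^{O(1)}$ would imply ${\rm FPT}={\rm W[1]}$.
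\end{proof}

\end{document}
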